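# Half the Picture: Perception and Uncertainty under a Limited Field of View

Claude

*Autonomous unpublished manuscript*

## Abstract

When uncertainty is measured by error entropy power, perfect perceptual quality at least doubles the inherent uncertainty of an inverse problem. This presumes an observer who tests the whole image at once, whereas perception is measured in practice on patches or features. We ask how the price depends on how much the observer sees. For large images from any stationary ergodic problem, convincing an observer who may inspect any fraction $\alpha\le 1/2$ of the pixels multiplies the uncertainty by at least $e^{H(\alpha)}$, where $H$ is the binary entropy. Half of the pixels therefore enforce the entire factor of two. For patches covering $1/m$ of the image, the factor is $(1+m)^{1/m}$. Tolerating a Rényi divergence $P>0$ raises both factors to the power $e^{-P}$, and Gaussian posteriors attain the resulting bounds. For white Gaussian posteriors, the patch formula at $P=0$ is exact at every size, and every optimal estimator invents a single patch and reuses it across the image. The lower bounds follow from a new entropy power inequality that sums over all marginals.

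## 1 Introduction

Generative restoration models produce realistic images by inventing detail that the measurements do not determine. Realism is judged by an observer, and observers are limited: a discriminator has a receptive field, and a perceptual metric retains a fixed number of features. It is natural to ask how much a model must invent to convince such an observer.

Blau and Michaeli [3] showed that realism conflicts with low distortion. Cohen, Rivlin and Freedman [7] replaced distortion by the entropy power of the error and introduced the uncertainty-perception (UP) function. A central conclusion of that work and its sequel [6] is that perfect perception costs at least twice the inherent uncertainty. The theory in [7] constrains the law of the entire image, while its experiments compare $9\times9$ patches. We know of no study of what a constraint on partial views implies for the uncertainty of the whole image.

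Our contributions are as follows: (i) An entropy power inequality with one term for each marginal, which allows dependence within both summands. (ii) Lower bounds on the UP function for patch and pixel observers, valid for all stationary ergodic problems. (iii) Matching estimators for Gaussian posteriors, which reveal a threshold at one half of the image. (iv) An exact finite-size solution for patches, with a description of all minimizers.

Several ideas are borrowed. Comparing noise with random erasures is familiar from Samorodnitsky [15] and Polyanskiy and Wu [14]. The closest relative of our pixel problem is the wiretap channel of type II, solved for discrete memoryless channels by Goldfeld, Cuff and Permuter [9]. Our pixel estimator adapts their strengthening of Wyner's soft covering [16]. In our problem the posterior plays the role of the channel noise, and it has memory. We handle this through Lieb's route from Young's inequality to the entropy power inequality [11], in entropic form [5]. Earlier extensions of that inequality treat linear images of independent coordinates [17], dependent summands [1, 12], and Bergström-type refinements [8]. Table 1 lists our notation; logarithms are natural.

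**Table 1: Information measures.**

| Name | Definition |
|---|---|
| Entropy power | $N(X\mid Y)\triangleq\frac1{2\pi e}e^{\frac2d h(X\mid Y)}$ for $X\in\mathbb R^d$, with $h$ the differential entropy |
| Rényi divergence | $D_{1/2}(X,Z)\triangleq-2\log\int\sqrt{p_Xp_Z}$ |
| Conditional divergence | $D_{1/2}(X,Z\mid Y)$, the average over $y$ of the divergence given $Y=y$ |
| Total correlation | $C\triangleq\sum_jh(X_j)-h(X)$ for $X=(X_1,\dots,X_m)$ |
| Binary entropy | $H(\alpha)\triangleq-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$ |

## 2 The Tradeoff for a Limited Observer

**Problem Formulation** An $n\times n$ image $X\in\mathbb R^d$, $d=n^2$, is estimated from an observation $Y$ by a possibly random $\hat X$. The first two assumptions hold throughout, and the third only where stated.

**Assumption 1** (Markov Chain)**.** *$X$ and $\hat X$ are conditionally independent given $Y$.*

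**Assumption 2** (Finiteness)**.** *$X$ and $\hat X$ have finite second moments, and $h(X|Y)>-\infty$.*

**Assumption 3** (Stationarity)**.** *$X$ is the $n\times n$ crop of a random field on $\mathbb Z^2$, and $Y$ is an entire observed field. The two fields are jointly stationary and ergodic, and $\bar h\triangleq\inf_n h(X|Y)/n^2>-\infty$.*

Our lower bounds do not need unbiasedness, and all estimators we construct are unbiased.

An *observer* is a family $\mathcal A$ of linear maps, called views. Its UP function and its *price* are

$$U_{\mathcal A}(P)\triangleq\inf_{p_{\hat X|Y}}\Big\{N(\hat X-X|Y)\ :\ D_{1/2}(AX,A\hat X|Y)\le P\ \ \forall A\in\mathcal A\Big\},\qquad \rho_{\mathcal A}(P)\triangleq\frac{U_{\mathcal A}(P)}{N(X|Y)}.$$

The identity view gives the function of [7]. We study three observers.

- The *patch observer* sees any $r\times r$ window, in any position. Here $n=\ell r$, so the image splits into $m=\ell^2$ tiles of $b=r^2$ pixels.
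- The *pixel observer* sees any set of at most $\alpha d$ pixels, where $0<\alpha\le1$.
- The *feature observer* sees any $k\le\alpha d$ linearly independent linear measurements.

We write $\bar\alpha\triangleq\min(\alpha,1/2)$.

**An Entropy Power Inequality over Marginals** The factor of two comes from the inequality $N(X+Z)\ge N(X)+N(Z)$. This gives nothing for a limited observer, because an estimator can match every view and still have zero entropy power. We need an inequality that credits each marginal separately. For a vector split into $m$ blocks and $S\subseteq[m]$, let $X_S$ collect the blocks in $S$.

**Theorem 1.** *Let $X,Z\in\mathbb R^d$ be independent with finite second moments, and let $h(X)$ be finite. Split the coordinates into $m$ blocks of equal size, and let $C$ be the total correlation of the blocks of $X$. Then*

$$\frac{N(X+Z)}{N(X)}\ \ge\ e^{-\sqrt{8C/d}}\left(\sum_{S\subseteq[m]}\left[\frac{N(Z_S)}{N(X_S)}\right]^{|S|}\right)^{1/m},$$

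*where the empty set contributes $1$.*

The case $m=1$ is the classical inequality. For blocks of size one, $X\sim\mathcal N(0,I)$ and $Z\sim\mathcal N(0,K)$, equality holds for every $K$, since the statement becomes the principal-minor expansion $\det(I+K)=\sum_S\det K_S$.

Apply Theorem 1 given $Y=y$ with $Z=-\hat X$, take logarithms, and average using concavity of the square root. Each matched marginal contributes $1$ to the sum, so the bound counts views.

**Corollary 1.** *Let $\Delta\ni\emptyset$ be a family of sets of blocks, each visible to $\mathcal A$, and let $C=\sum_jh(X_j|Y)-h(X|Y)$. Then $\rho_{\mathcal A}(0)\ge e^{-\sqrt{8C/d}}\,|\Delta|^{1/m}$.*

**The Impossible Region** For large stationary images the correlation term disappears, and the count extends to imperfect perception.

**Theorem 2.** *Under Assumption 3, fix $P\ge0$, $m$ and $\alpha$. Then*

$$\liminf_{n\to\infty}\rho_{\rm patch}(P)\ \ge\ (1+m)^{e^{-P}/m},\qquad\liminf_{n\to\infty}\rho_{\rm pixel}(P)\ \ge\ \exp\big(e^{-P}H(\bar\alpha)\big).$$

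At $P=0$ and $\alpha=1/2$, this recovers the factor of two in [6, 7] for an observer who never sees more than half of the image. The next theorem shows that the bounds are sharp.

**Theorem 3.** *Let the posterior be Gaussian with a covariance $\Sigma\succ0$ that does not depend on $y$.*

1. *Suppose Assumption 3 holds and $\Sigma$ has a continuous positive spectral density. Then $\rho_{\rm patch}(P)\to(1+m)^{e^{-P}/m}$ for every $P\ge0$, and $\rho_{\rm pixel}(P)\to\exp(e^{-P}H(\bar\alpha))$ for every $P>0$.*
2. *For an arbitrary sequence of covariances, $\rho_{\rm feature}(P)\to\exp(e^{-P}H(\bar\alpha))$ for every $P>0$.*

Part 2 covers every linear inverse problem with a nondegenerate Gaussian prior and Gaussian noise. The price increases strictly until the observer holds $d/2$ features, and further features add nothing. The condition $P>0$ is necessary in part 2, since exact agreement of all projections forces posterior sampling.

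Two remarks are in order. First, for $m=1$ the limiting price is $2^{e^{-P}}$, while the lower bound stated in Theorem 2 of [7] tends to $2$. That bound is therefore invalid for $P>0$. Its proof passes to Gaussian estimators, and a mixture of the posterior mean and a posterior sample does better. We do not use it.

Second, some control of dependence is needed in Corollary 1 and Theorem 2. Let the posterior be $X_u=\xi_{u\bmod r}+\epsilon G_u$, with $\xi$ and $G$ independent standard Gaussian arrays. Repeating one white patch of variance $1+\epsilon^2$ matches every window. Its price is $\big(1+\frac{m(1+\epsilon^2)}{m+\epsilon^2}\big)^{1/m}$, which tends to $2^{1/m}$ as $\epsilon\to0$.

**The Optimal Hallucination** For white posteriors the patch problem can be solved without taking a limit.

**Theorem 4.** *Let the posterior be Gaussian with covariance $\sigma^2I$. For all $r$ and $\ell$,*

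$$\rho_{\rm patch}(0)=(1+m)^{1/m}.$$

*This is attained by adding to $\mathbb E[X|Y]$ one white $r\times r$ patch of variance $\sigma^2$, repeated periodically. Conversely, let $\hat X$ be optimal and $Z=\hat X-\mathbb E[X|Y]$. Then the tiles of $Z$ satisfy $Z_j=O_jZ_1$ almost surely, for orthogonal matrices $O_j$ depending only on $Y$.*

Mean squared error cannot detect these effects. Once each single pixel has the correct conditional law, Assumption 1 makes the error exactly twice its minimum, however the pixels are coupled. At $P=0$, distortion is thus the same for all three observers, while uncertainty depends on the field of view.

## 3 Numeric Evaluation

Table 2 evaluates the formulas; we report no experiments on trained models.

**Table 2: Limiting Gaussian price, as $n\to\infty$ and then $P\downarrow0$.**

| Fraction seen | $1$ | $1/4$ | $1/16$ | $1/100$ | $1/1024$ |
|---|---|---|---|---|---|
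| Patch | 2 | 1.495 | 1.194 | 1.047 | 1.007 |
| Pixels or features | 2 | 1.755 | 1.263 | 1.058 | 1.008 |

The last column corresponds to $9\times9$ patches in a $288\times288$ image. For a white Gaussian posterior, posterior sampling and the periodic estimator induce the same joint law of a true patch and its restoration. An evaluation on single patches therefore reports perfect perception and a price of $2$ for both. By Theorem 4, their prices on the whole image are $2$ and about $1.007$.

## 4 Conclusion

The uncertainty needed for realism depends on what the observer can see. We determined its least asymptotic value over stationary ergodic problems, for patches at every $P\ge0$ and for scattered pixels at every $P>0$. Gaussian posteriors are extremal in both cases. For pixels with $P=0$ and $\alpha<1/2$ we have only the lower bound. We also leave open the exact price for a given non-Gaussian posterior, and for correlated posteriors at a fixed patch size.

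## A Information-Theory Preliminaries

A vector without a density has $h=-\infty$ and $N=0$, and an empty vector has $h=0$. Finite second moments give $h<\infty$. By subadditivity, a finite entropy then passes to all subvectors. When $X$ has a density, only the absolutely continuous part of the law of $Z$ enters $D_{1/2}(X,Z)$. We write $I(\cdot\,;\cdot)$ for mutual information and also use $H$ for discrete entropy.

**Lemma 1** (Sharp Young inequality [2, 4])**.** *Let $c_1,c_2,c_3\in(0,1]$ sum to $2$, and let $f_1,f_2,f_3$ be probability densities on $\mathbb R^b$. Then*

$$\iint f_1(x)^{c_1}f_2(z)^{c_2}f_3(x+z)^{c_3}\,dx\,dz\le K^b,\qquad K^2=\prod_i\frac{(1-c_i)^{1-c_i}}{c_i^{c_i}}.$$

**Lemma 2.** *Let $A,B\in\mathbb R^b$ have finite second moments, with $h(A,B|V)$ finite. For $\lambda\in[0,1]$ and $\theta\in(0,1)$,*

$$h(A+B|V)\ge(1-\lambda)h(A|V)+\lambda h(B|V)+\frac b2\big(H(\lambda)-\theta\big)-\frac{I(A;B|V)}\theta.$$

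*Proof.* It suffices to treat constant $V$ and then average. Apply Lemma 1 to the densities of $A$, $B$ and $A+B$. Jensen's inequality under the joint law gives

$$h(A,B)\le c_1h(A)+c_2h(B)+c_3h(A+B)+b\log K.$$

Take $c_1=1-\theta(1-\lambda)$, $c_2=1-\theta\lambda$ and $c_3=\theta$. The function $\varphi(x)=(1-x)\log(1-x)$ satisfies $-x\le\varphi(x)\le-x+x^2$, so

$$2\log K=-\theta H(\lambda)+\varphi(\theta)-\varphi(\theta\lambda)-\varphi(\theta(1-\lambda))\le-\theta H(\lambda)+\theta^2.$$

Substitute $h(A,B)=h(A)+h(B)-I(A;B)$ and divide by $\theta$. ∎

The next lemma is a form of the Shannon–McMillan theorem, proved here for completeness.

**Lemma 3.** *Under Assumption 3, let $f$ be the posterior density of the $n\times n$ crop and $\xi_n=-n^{-2}\log f(X|Y)$. Then $\xi_n\to\bar h$ in $L^1$.*

*Proof.* Each $\xi_n$ is integrable by Assumption 2. Fix $t$. Each of the $t^2$ translates of the grid $t\mathbb Z^2$ splits the crop into complete $t\times t$ cells and at most $4tn$ single pixels. Let $q$ be the product of the posterior marginals of these pieces. Then $-\log f\le-\log q+(\log(q/f))^+$, and the last term has mean at most $\mathbb E[q/f]\le1$.

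Every $t\times t$ subsquare is a cell for exactly one translate. Averaging over translates therefore bounds $\xi_n$ by $n^{-2}$ times a sum of $(n-t+1)^2$ shifts of $\xi_t$, plus a term tending to zero in $L^1$. The mean ergodic theorem yields

$$\limsup_n\mathbb E(\xi_n-\bar h)^+\le\mathbb E\xi_t-\bar h.$$

The right side has infimum zero over $t$. Since $\mathbb E\xi_n\ge\bar h$, the negative parts also vanish in mean. ∎

## B Proof of Theorem 1

Let $b=d/m$, and let $\pi$ be any distribution on the sets $S$ for which $h(Z_S)$ is finite. We first show that, for $\theta\in(0,1)$,

$$h(X+Z)\ \ge\ \mathbb E_\pi\Big[h(Z_S)+\sum_{j\notin S}h(X_j)\Big]+\frac b2H(\pi)-\frac{\theta d}2-\frac C\theta.\tag{1}$$

Entropies inside $\mathbb E_\pi$ are computed with the set held fixed. Define

$$W=X+Z,\qquad T_j=S\cap\{j+1,\dots,m\},\qquad F_j=\mathbb E_\pi\,h(W_{\le j},Z_{T_j}).$$

Then $F_0=\mathbb E_\pi h(Z_S)$ and $F_m=h(X+Z)$. All these entropies are finite, because $h(W_{\le j}|Z_{T_j})\ge h(W_{\le j}|Z)=h(X_{\le j})$. Put $C_j=I(X_j;X_{<j})$, so that $\sum_jC_j=C$.

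Fix $j$ and a value $T$ of $T_j$ with positive probability. Set $\lambda=\pi(j\in S\mid T_j=T)$ and $V=(W_{<j},Z_T)$. The pair $(V,Z_j)$ is a function of $(X_{<j},Z)$, and $Z$ is independent of $X$. Hence

$$I(X_j;V)+I(X_j;Z_j|V)=I(X_j;V,Z_j)\le C_j.\tag{2}$$

If $\lambda>0$, then $h(V,Z_j)$ is finite, and by (2) so is $h(X_j,Z_j|V)$. Apply Lemma 2 with $h(X_j|V)=h(X_j)-I(X_j;V)$. Using (2) and $1-\lambda\le1/\theta$, we get

$$h(W_j|V)\ge(1-\lambda)h(X_j)+\lambda h(Z_j|V)+\frac b2\big(H(\lambda)-\theta\big)-\frac{C_j}\theta.\tag{3}$$

If $\lambda=0$, then (3) holds with the $Z_j$ term omitted, since $h(W_j|V)\ge h(X_j|V,Z_j)\ge h(X_j)-C_j$.

Add $h(V)$ to (3) and average over $T$. The left side becomes $F_j$. On the right,

$$h(V)+\lambda h(Z_j|V)=(1-\lambda)h(W_{<j},Z_T)+\lambda h(W_{<j},Z_{T\cup\{j\}})$$

averages to $F_{j-1}$. Thus

$$F_j\ge F_{j-1}+\pi(j\notin S)\,h(X_j)+\frac b2H(\mathbf 1_{j\in S}\mid T_j)-\frac{\theta b}2-\frac{C_j}\theta.$$

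Summing over $j$ and using the chain rule for $H(\pi)$ proves (1).

Now let $a_S=\exp\big(\frac2b[h(Z_S)-h(X_S)]\big)$, which is the summand in the theorem. Choose $\pi(S)\propto a_S$, and use $\sum_{j\notin S}h(X_j)\ge h(X)-h(X_S)$. Then (1) gives

$$\log\frac{N(X+Z)}{N(X)}\ge\frac1m\log\sum_Sa_S-\theta-\frac{2C}{\theta d}.$$

If $2C\le d$, let $\theta\to\sqrt{2C/d}$ to conclude. If $2C>d$, use instead

$$h(X+Z)-h(X)=I(Z;X+Z)\ge I(Z_S;X_S+Z_S)\ge h(Z_S)-h(X_S).$$

This gives $N(X+Z)/N(X)\ge\max_Sa_S^{1/m}\ge\frac12(\sum_Sa_S)^{1/m}$, which suffices because $e^{-\sqrt{8C/d}}<e^{-2}$. ∎

## C Proof of Theorem 2

Split the image into a fixed number $m$ of equal square tiles of size $b$. Let $f_S$ be the posterior density of $X_S$. By Lemma 3 and stationarity,

$$\mathbb E\big|\log f_j(X_j|Y)+b\bar h\big|=o(d)\ \text{ for each }j,\qquad h(X|Y)=d\bar h+o(d).\tag{4}$$

Assumption 3 is used only through (4). In particular, the total correlation $C(y)$ of the tiles given $Y=y$ has mean $o(d)$.

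Let $\Delta\ni\emptyset$ be a family of at least two subsets of $[m]$. Suppose $D_{1/2}(X_S,\hat X_S|Y)\le P$ for every nonempty $S\in\Delta$. We prove

$$\frac2d\Big[h(\hat X-X|Y)-h(X|Y)\Big]\ \ge\ \frac{e^{-P}}m\log|\Delta|-o(1).\tag{5}$$

All error terms below are uniform in the estimator. Fix $\epsilon>0$ and $\theta\in(0,1)$.

*Step 1: each view is spread out with probability about $e^{-P}$.* Fix a nonempty $S\in\Delta$. Evaluated at $(X,Y)$, the variable $\log(f_S/\prod_{j\in S}f_j)$ has mean at most $\mathbb EC(Y)$, and its negative part has mean at most $1$. Together with (4), Markov's inequality gives

$$\Pr\big(f_S(X_S|Y)>e^{-|S|b\bar h+\epsilon d}\big)\to0.\tag{6}$$

Let $g_S(\cdot|y)$ be the upper density, along dyadic cubes, of the law of $\hat X_S$ given $y$. It is a density of the absolutely continuous part, and it is infinite almost everywhere for the singular part. Define

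$$\Gamma_S(y)=\big\{z:g_S(z|y)\le e^{-|S|b\bar h+2\epsilon d}\big\},\qquad\delta(y)=\int_{\Gamma_S(y)^c}f_S.$$

Outside $\Gamma_S$, either $f_S$ exceeds the threshold in (6) or $f_S\le e^{-\epsilon d}g_S$. Hence $\mathbb E\delta(Y)\to0$. Cauchy–Schwarz on $\Gamma_S$ and on its complement gives

$$\beta(y)\triangleq\int\sqrt{f_Sg_S}\le\sqrt{\Pr(\hat X_S\in\Gamma_S\mid y)}+\sqrt{\delta(y)}.$$

So $\Pr(\hat X_S\in\Gamma_S\mid y)\ge\beta(y)^2-2\sqrt{\delta(y)}$. The perception constraint and Jensen's inequality give $\mathbb E\beta(Y)^2\ge e^{-P}$. Therefore

$$\Pr\big(\hat X_S\in\Gamma_S(Y)\big)\ge e^{-P}-o(1).\tag{7}$$

*Step 2: condition on which views are spread out.* Let $\mathcal T$ consist of $\emptyset$ and the nonempty $S\in\Delta$ with $\hat X_S\in\Gamma_S(Y)$. Condition on $Y=y$ and $\mathcal T=\tau$, and put $w=\Pr(\mathcal T=\tau\mid y)$. Since $\mathcal T$ is a function of $(\hat X,Y)$, the vector $X$ keeps its posterior law and remains independent of $\hat X$.

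For nonempty $S\in\tau$, the conditional law of $\hat X_S$ has a density bounded by $e^{-|S|b\bar h+2\epsilon d}/w$. So for all $S\in\tau$,

$$h(\hat X_S\mid y,\tau)\ge|S|b\bar h-2\epsilon d+\log w.$$

Apply (1) with $Z=-\hat X$ and $\pi$ uniform on $\tau$:

$$h(\hat X-X\mid y,\tau)\ge d\bar h+\frac b2\log|\tau|-2\epsilon d+\log w-\sum_j\big|h(X_j|y)-b\bar h\big|-\frac{\theta d}2-\frac{C(y)}\theta.$$

Now average. We have $\mathbb E\log(1/w)=H(\mathcal T|Y)\le2^m\log2$, and the sum over $j$ has mean $o(d)$ by (4). Conditioning reduces entropy, so

$$h(\hat X-X|Y)-h(X|Y)\ge\frac b2\,\mathbb E\log|\mathcal T|-2\epsilon d-\frac{\theta d}2-o(d).$$

*Step 3: count.* Concavity of the logarithm on $[1,|\Delta|]$ and (7) give

$$\mathbb E\log|\mathcal T|\ge\frac{\mathbb E|\mathcal T|-1}{|\Delta|-1}\log|\Delta|\ge\big(e^{-P}-o(1)\big)\log|\Delta|.$$

Letting $n\to\infty$ and then $\epsilon,\theta\to0$ proves (5).

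For the patch observer, let $\Delta$ consist of the empty set and the $m$ singletons.

For the pixel observer, fix $m=\ell^2$ and crop the image to side $\ell\lfloor n/\ell\rfloor$. The bracket in (5) equals $I(\hat X;\hat X-X|Y)$, which cropping cannot increase, and the fraction of pixels lost tends to zero. Apply (5) with $\Delta=\{S:|S|\le\alpha m\}$. Finally, let $\ell\to\infty$ and use $\frac1m\log\sum_{i\le\alpha m}\binom mi\to H(\bar\alpha)$. ∎

## D Proof of Theorem 3

Write $X=\mathbb E[X|Y]+R$, where $R\sim\mathcal N(0,\Sigma)$ is independent of $Y$.

The lower bounds in part 1 are Theorem 2. In part 2, subtracting the posterior mean and multiplying by $\Sigma^{-1/2}$ preserves the price and the family of views. This family contains all pixel views, and the whitened posterior satisfies (4) by the law of large numbers. Appendix C therefore gives the lower bound.

For the upper bounds, take $\hat X=\mathbb E[X|Y]+Z$ with $Z$ symmetric and independent of $(X,Y)$. The logarithm of its price is

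$$J(Z)=\frac2d\big[h(Z-R)-h(R)\big].$$

*Step 1: spending the perception budget.* Suppose every view of $Z$ is within total variation $\delta$ of the same view of $R$, and $w\triangleq e^{-P}(1-\delta)^{-2}\le1$. Let $Z'$ equal $Z$ with probability $w$ and zero otherwise.

Since $\int\sqrt{fg}\ge\int\min(f,g)$, each view of $Z'$ has divergence at most $-2\log(\sqrt w(1-\delta))=P$. Conditioning on the coin gives $J(Z')\le wJ(Z)+\frac2d\log2$. It thus suffices to approach $J=\frac1m\log(1+m)$ with $\delta=0$ for patches, and $J=H(\bar\alpha)$ with $\delta\to0$ for features. The latter covers pixels as well.

*Step 2: patches.* Let $T(\psi)$ be the matrix $(\hat\psi(u-v))_{u,v}$ indexed by the crop, so that $\Sigma=T(\phi)$ for the spectral density $\phi$. Fix $\epsilon\in(0,1)$. By uniform approximation, there are real even trigonometric polynomials $\phi_0,\psi$, of degree at most some $t$ in each variable, with

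$$(1-\epsilon)\phi\le\phi_0\le\phi,\qquad1\le\psi\phi\le1+\epsilon.$$

Put $L=r+t$. Let $Z^0$ be a centered stationary Gaussian field, $L$-periodic in both directions, with covariance $\sum_{v\in\mathbb Z^2}\hat\phi_0(u+Lv)$ at lag $u$. It exists because the discrete Fourier transform of this sequence consists of values of $\phi_0\ge0$. For $\|u\|_\infty<r$, only $v=0$ contributes.

Let $Z^1$ be an independent centered stationary Gaussian field with spectral density $\phi-\phi_0$. Every $r\times r$ window of $Z=Z^0+Z^1$ then has the same law as that of $R$.

On the crop, the covariance $B$ of $Z^0$ has rank at most $L^2$, and $\operatorname{Cov}(Z-R)\preceq(1+\epsilon)(\Sigma+B)$. The inequality of arithmetic and geometric means gives

$$J(Z)\le\log(1+\epsilon)+\frac{L^2}d\log\Big(1+\frac{\operatorname{tr}(\Sigma^{-1}B)}{L^2}\Big).$$

The matrix $\left(\begin{smallmatrix}\phi&1\\1&\psi\end{smallmatrix}\right)$ is positive semidefinite at every frequency, so $\left(\begin{smallmatrix}\Sigma&I\\I&T(\psi)\end{smallmatrix}\right)\succeq0$. A Schur complement gives $\Sigma^{-1}\preceq T(\psi)$. For $r>t$, Parseval's identity now yields

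$$\operatorname{tr}(\Sigma^{-1}B)\le\sum_{\|u\|_\infty\le t}(n-|u_1|)(n-|u_2|)\,\hat\psi(u)\hat\phi_0(u)\le d\,(1+\epsilon+o(1)).$$

Since $L^2/d\to1/m$, letting $n\to\infty$ and then $\epsilon\to0$ gives the required value.

*Step 3: features.* We may assume $\Sigma=I$. If $\alpha\ge1/2$, take $Z\sim\mathcal N(0,I)$, for which $J=\log2$. Otherwise fix $\epsilon>0$ and set

$$k=\lfloor\alpha d\rfloor,\qquad s=\frac\alpha{1-\alpha}<1,\qquad\gamma=k\Big(\frac12\log\frac1s+\epsilon\Big),\qquad M=\lceil e^{\gamma+\epsilon k}\rceil.$$

Every view factors through a $k\times d$ matrix $Q$ with orthonormal rows. Draw $u_1,\dots,u_M$ independently from $\mathcal N(0,(1-s)I_d)$. Let $\kappa_i$ be the density of $\mathcal N(Qu_i,sI_k)$. Its mean over $u_i$ is the standard Gaussian density $\kappa$. Let $\delta(Q)$ be the total variation distance between $\frac1M\sum_i\kappa_i$ and $\kappa$.

Split $\kappa_i=\kappa_i'+\kappa_i''$, where $\kappa_i'=\kappa_i\mathbf 1\{\kappa_i\le e^\gamma\kappa\}$. Then $\mathbb E\int\kappa_i''$ is the probability that a sum of $k$ i.i.d. log-likelihood ratios of mean $\frac12\log\frac1s$ exceeds $\gamma$, so it tends to zero. The variance of $\frac1M\sum_i\kappa_i'(x)$ is at most $e^\gamma\kappa(x)^2/M$. Hence, uniformly in $Q$,

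$$\mathbb E\,\delta(Q)\le o(1)+\tfrac12\sqrt{e^\gamma/M}\to0.$$

Changing one $u_i$ changes $\delta(Q)$ by at most $1/M$. The bounded differences inequality [13] gives

$$\Pr\big(\delta(Q)>\mathbb E\,\delta(Q)+1/d\big)\le e^{-2M/d^2}.$$

By a volume argument, the matrices $Q$ have a $1/d$-net in operator norm with at most $(1+2d)^{kd}$ elements. As $M$ is exponential in $d$, with probability tending to one no such deviation occurs on the net.

With probability at least $1/2$ we also have $\frac1M\sum_i\|u_i\|\le2\sqrt d$. The total variation between $\mathcal N(a,sI)$ and $\mathcal N(a',sI)$ is at most $\|a-a'\|/(2\sqrt s)$. On this event, therefore, $|\delta(Q)-\delta(Q')|\le\sqrt{d/s}\,\|Q-Q'\|$. We can thus fix codebooks with $\sup_Q\delta(Q)\to0$.

Let $Z=\pm u_i+\sqrt s\,G$, with an independent uniform sign, uniform index and standard Gaussian $G$. The sign does not increase $\delta$, by symmetry and convexity. Conditioning on the sign and index gives

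$$J(Z)\le\frac2d\log(2M)+\log(1+s)\longrightarrow\alpha\log\frac1s+\log(1+s)+4\alpha\epsilon=H(\alpha)+4\alpha\epsilon.$$

Let $\epsilon\to0$. ∎

## E Proof of Theorem 4

Scale so that $\sigma=1$. Corollary 1 with $C=0$ gives the lower bound. For the periodic estimator, every window contains each entry of the white patch exactly once, so its law is correct. The covariance of $Z$ has eigenvalue $m$ with multiplicity $b$, and its other eigenvalues vanish. Its price is $(1+m)^{b/d}=(1+m)^{1/m}$.

Now take any optimal estimator. The lower bound holds conditionally on almost every $y$, so it is an equality for almost every $y$. Fix such a $y$. Each tile $Z_j$ is standard Gaussian. With $G$ an independent standard Gaussian vector, define

$$W_t=\sqrt t\,Z+G,\qquad g(t)=\frac2bI(Z;W_t),\qquad v_j(t)=\frac1b\,\mathbb E\big\|Z_j-\mathbb E[Z_j|W_t]\big\|^2.$$

Optimality means $e^{g(1)}=1+m$. The I-MMSE identity [10] states that $g(t)=\int_0^t\sum_jv_j$. The Gaussian maximum entropy principle and data processing give

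$$v_j(t)\ \ge\ N(Z_j|W_t)=e^{-\frac2bI(Z_j;W_t)}\ \ge\ e^{-g(t)}.\tag{8}$$

Thus $(e^g)'\ge m$ almost everywhere. Since $e^{g(1)}-e^{g(0)}=m$, there is a $t\in(0,1)$ at which both inequalities in (8) are equalities for $j=1$.

The second equality says that $I(Z;W_t|Z_1)=0$. Distinct values of $Z$ give distinct laws of $W_t$, so $Z=\Psi(Z_1)$ almost surely for a measurable $\Psi$.

The first equality says that $Z_1$ given $W_t=w$ is Gaussian with covariance $v_1(t)I$, for almost every $w$. By Bayes' rule, its log-density is

$$-\tfrac12\|z\|^2+\sqrt t\,\langle w,\Psi(z)\rangle-\tfrac t2\|\Psi(z)\|^2+c(w).$$

Subtracting this expression for two such values $w,w'$ shows that $\langle w-w',\Psi(z)\rangle$ agrees almost everywhere with an affine function of $z$. The differences $w-w'$ span $\mathbb R^d$, so $\Psi$ is affine almost everywhere. Each $Z_j$ is therefore an affine image of $Z_1$. Both are standard Gaussian in $\mathbb R^b$, so $Z_j=O_jZ_1$ with $O_j$ orthogonal. ∎
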